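# Relay: Active Exploration with Incentive Constraints for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation platforms learn from the choices of their users, who follow a recommendation only when it is in their interest. Existing algorithms meet this constraint by slowing exploration by a prior-dependent factor, or by first collecting a warm start that covers every direction. Both costs can be exponential in the dimension, and for the warm start this is known to be unavoidable. We show that the exponential cost is avoidable for regret. Our algorithm, Relay, treats the incentive-compatible policies as a safe set and expands this set by rewarding epistemic uncertainty. It is exactly incentive compatible in every round. Its Bayesian regret is of order $\sqrt T$, with a coefficient that is only *logarithmic* in the probability that users can be persuaded to explore. This gives polynomial coefficients for linear bandits over any compact action set that surrounds the origin, including polytopes, and it also covers multi-armed bandits with correlated priors. A lower bound shows that the square root of the logarithm is necessary.

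## 1 Introduction

Bandit algorithms assume that the learner chooses the actions. On a platform that recommends products, routes or treatments, the learner can only suggest them. Each user bears the cost of an experiment, while later users receive the benefit. *Incentivized exploration* (Kremer et al., 2014; Mansour et al., 2020) therefore asks for algorithms that are Bayesian incentive compatible (BIC). A user who knows the prior and the algorithm should never expect to gain by ignoring a recommendation.

A central question is how much regret this requirement costs. Suppose a new action looks best, given the data on earlier ones, with probability $q$. The general reduction of Mansour et al. (2020) pays a power of $1/q$, and $q$ is typically exponentially small in the number of arms. Later work runs Thompson sampling after a warm start. However, collecting the warm start can take exponentially many rounds, both for independent arms (Sellke & Slivkins, 2023) and for linear bandits over a polytope (Sellke, 2023). Schiffer & Sellke (2025) overcome this barrier when the action set is the Euclidean ball. These results leave open whether regret $\mathrm{poly}(d)\sqrt T$ is compatible with incentives for general action sets.

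We show that it is, using an idea from safe reinforcement learning. ActSafe (As et al., 2024) starts from a safe seed and selects, among the policies known to be safe, one that maximizes epistemic uncertainty. The resulting data enlarge the safe set, and an information gain bound limits the cost of each expansion. Incentive constraints have a similar structure, since a platform with more information can make more recommendations credible. They have no counterpart of the Lipschitz bound that ActSafe uses to certify new policies. We replace that bound with a duality argument that needs no geometry.

**Contributions**

- We propose Relay, an exactly BIC algorithm for bandits with a calibrated model and a safe seed. Apart from the cost of learning within the seed, its regret exceeds the usual unconstrained bound by a factor logarithmic in the probability of the seed.
- For linear bandits, we obtain regret $\mathrm{poly}(d,\log(1/q))\sqrt T$, up to logarithms in $T$, without smoothness or separation of the action set. For $K$ arms with correlated priors, the leading term is $\tilde O(K^{3/2}\log(1/q)\sqrt T)$. To our knowledge, these are the first bounds that remain polynomial when every warm start is exponentially long.
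- Without any seed, we make the gain from deviating at most $\varepsilon$, at the price of a factor $\log(1/\varepsilon)$ in regret.
- We prove that factors $\sqrt{\log(1/q)}$ and $\sqrt{\log(1/\varepsilon)}$ are necessary, already in two dimensions.

## 2 Related Works

**Hidden exploration.** Mansour et al. (2020) hide rare exploratory recommendations among greedy ones. Mansour et al. (2022) iterate this idea to reach all explorable actions in Bayesian games. Our seed is a form of hidden exploration, but we run it only on an event of very small probability.

**Posterior sampling after a warm start.** Thompson sampling becomes BIC after enough initial data. This was shown for independent priors by Sellke & Slivkins (2023), for combinatorial semi-bandits by Hu et al. (2022), for linear bandits with separated actions by Sellke (2023), and in further settings by Kalvit et al. (2024).

The closest works to ours are Sellke & Slivkins (2023) and Schiffer & Sellke (2025). The former introduced exponential growth of the exploration probability, with informed histories subsidizing uninformed ones. Their growth rate depends on how attractive each individual arm can be made. We use the same subsidy, but tie its rate to the regret that remains. From the latter we borrow the assumption on the prior in Section 5.1, and the device of conditioning so that the posterior mean is orthogonal to the explored directions.

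**Safe exploration and other tools.** Safe set expansion goes back to Sui et al. (2015), and we follow the version with intrinsic rewards of As et al. (2024). Reading the multipliers of obedience constraints as a Markov chain is due to Hart & Schmeidler (1989); see also Myerson (1997). The probability matching argument is from Russo & Van Roy (2014). Applying it to a nearly optimal target is in the spirit of Russo & Van Roy (2022).

## 3 Problem Setting

A parameter $\theta$ is drawn from a known prior. Actions lie in a compact metric space $\mathcal A$. The mean reward $r(a)=r_\theta(a)$ is measurable in $\theta$ and continuous in $a$, with $\mathbb E\sup_a|r(a)|\le B$.

In round $t=1,\dots,T$, where $T\ge2$, the platform recommends $A_t$ to a new user. It then receives an observation $Y_t$ whose law depends only on $(\theta,A_t)$. All variables take values in standard Borel spaces.

The platform holds a private variable $W\sim\mathrm{Unif}[0,1]$, independent of $\theta$. Its history is $H_t=(W,(A_s,Y_s)_{s<t})$. A *policy* is a Markov kernel from $H_t$ to $\mathcal A$, and an *algorithm* specifies a policy for every round. Users know the prior, the algorithm and $t$, but see only their own recommendation.

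**Task.** Let $v^*=\mathbb E\max_a r(a)$. We minimize the Bayesian regret
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(v^*-\mathbb E\,r(A_t)\big)$$
subject to the BIC constraints
$$\mathbb E[r(A_t)-r(b)\mid A_t]\ge0\quad\text{almost surely, for all }t\le T,\ b\in\mathcal A.$$
An algorithm is *$\varepsilon$-BIC* if $\mathbb E[r(\psi(A_t))-r(A_t)]\le\varepsilon$ for all $t$ and all measurable $\psi:\mathcal A\to\mathcal A$.

We write $\hat r_t(a)=\mathbb E[r(a)\mid H_t]$. The *greedy* policy recommends a maximizer of $\hat r_t$.

## 4 Relay: Active Exploration with Incentive Constraints

### 4.1 Assumptions

Our first assumption concerns learning alone. Under it, Thompson sampling has regret at most $2\beta\sqrt{\gamma T}$ when incentives are ignored.

**Assumption 4.1 (Calibrated model).** There are estimates $\mu_t(a)$ and uncertainties $\sigma_t(a)\in[0,1]$, measurable in $(A_s,Y_s)_{s<t}$ and continuous in $a$, and constants $\beta,\gamma>0$ with the following property. Under every algorithm there are random variables $Z_t\ge0$, $t\le T$, such that
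$$|r(a)-\mu_t(a)|\le Z_t\,\sigma_t(a)\ \text{ for all }a,\qquad \mathbb E Z_t^2\le\beta^2,\qquad \mathbb E\sum_{t=1}^T\sigma_t(A_t)^2\le\gamma .$$

Exact incentive compatibility also requires a condition on the prior. For example, if the action with the strictly highest prior mean reveals nothing about $\theta$, no other action can ever be recommended.

**Assumption 4.2 (Safe seed).** There are actions $b_1,\dots,b_k$, an integer $n\ge1$, and numbers $\alpha\in(0,1]$ and $\nu>0$ such that:

1. For each $i$ there is a measurable function $\phi_i$, with values in $[\alpha,1]$, of $n$ observations from each of $b_1,\dots,b_{i-1}$, satisfying $\mathbb E[\phi_i\,(r(b_i)-r(b))]\ge0$ for all $b\in\mathcal A$.
2. For each $N\ge1$, some action $\hat a$ computed from $N$ observations of each $b_i$ satisfies $v^*-\mathbb E\,r(\hat a)\le\sqrt{\nu/N}$.

The number $\alpha$ may be exponentially small. We verify both assumptions for standard models in Section 5.

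### 4.2 Relay: Algorithmic Framework

**Safe set expansion.** The set of admissible policies depends on how much the platform knows.

**Definition 4.3.** For an event $E$ determined by $H_t$, the *safe set* $\mathcal S_t(E)$ consists of the policies with
$$\mathbb E\big[\mathbf 1_E\,g(A_t)\,(\hat r_t(A_t)-\hat r_t(b))\big]\ge0\quad\text{for all }b\in\mathcal A\text{ and all continuous }g\ge0 .$$

**Interpretation of Definition 4.3.** A policy is in $\mathcal S_t(E)$ if a user would obey it even after being told that $E$ occurred. The greedy policy belongs to every safe set. A policy that is safe on each cell of a finite partition is BIC, and mixtures of BIC policies are BIC.

**Algorithm sketch.** For an integer $m\ge1$, divide the values of $W$ into *levels*
$$G_0=\{W\le2^{-m}\},\qquad G_j=\{2^{j-1-m}<W\le2^{j-m}\},\quad j=1,\dots,m .$$
Only one level occurs in a given run, and users do not know which. On the rare level $G_0$, the seed lets the platform learn $\theta$.

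The remaining levels use the credibility of their predecessors. Good recommendations on $G_{j-1}$ leave room for experiments on $G_j$, which is at most twice as likely. We spend this room through an intrinsic reward:
$$\pi_{j,t}\in\arg\max_{\pi\in\mathcal S_t(G_{j-1}\cup G_j)}\ \mathbb E\big[\mathbf 1_{G_{j-1}\cup G_j}\,\hat r_t(A_t)+\kappa\,\mathbf 1_{G_j}\,\sigma_t(A_t)^2\big].\tag{1}$$
The expectation is over the law of $H_t$, which is determined by the prior and the earlier policies.

> **Algorithm 1: Relay**
>
> **Init:** $m=\lceil\log_2(T/\alpha^k)\rceil$ and $\kappa=\frac\beta2\sqrt{T/\gamma}$. Assign index 1 to the first $n$ odd rounds, index 2 to the next $n$, and so on up to $k$. Later odd rounds cycle through $1,\dots,k$.
>
> **Odd round with index $i$ (seed).** Evaluate $\phi_i$ on the observations of the first $n(i-1)$ odd rounds. Recommend $b_i$ if $W\le\alpha^{i-1}\phi_i/T$. Otherwise act greedily.
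>
> **Even round $t$ (expansion).** Choose a parity with a fair coin. For every $j\in\{1,\dots,m\}$ of that parity, use $\pi_{j,t}$ on $G_{j-1}\cup G_j$. Act greedily on any unpaired level.

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, Relay is BIC in every round, and
$$\mathrm{Reg}(T)\le 41\,\Big\lceil\log_2\frac{T}{\alpha^k}\Big\rceil\,\beta\sqrt{\gamma T}+4\sqrt{k\nu T}+4Bnk .$$

The main step is Lemma A.3. Suppose the greedy policy earns $D$ more on $G_{j-1}$ than on $G_j$, and $D$ is not negligible. The lemma shows that (1) then collects intrinsic reward of order $D$ on $G_j$. Since the total uncertainty on each level is at most $\gamma$, no level can lag behind its predecessor for long. The proofs are in Appendix A.

If a very small violation is tolerated, the seed is unnecessary.

**Theorem 4.5.** Let Assumption 4.1 hold and let $0<\varepsilon\le B$. Run the expansion rounds with $m=\lceil\log_2(2B/\varepsilon)\rceil$. In odd rounds, use Thompson sampling on $G_0$ and act greedily elsewhere. This algorithm is $\varepsilon$-BIC, and
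$$\mathrm{Reg}(T)\le46\,m\,\beta\sqrt{\gamma T}+2B .$$

## 5 Applications

The results of this section are proved in Appendices B and C.

### 5.1 Does Relay Need a Smooth Action Set?

Let $r(a)=\langle\theta,a\rangle$ and $Y_t=r(A_t)+\mathcal N(0,1)$. Write $\mathbb B$ for the unit ball of $\mathbb R^d$.

**Corollary 5.1.** Let $\mathcal A$ be any compact set with $\rho\mathbb B\subseteq\operatorname{conv}\mathcal A\subseteq\mathbb B$, where $\rho>0$. Suppose that $\mathbb E\|\theta\|^2\le B^2$ and that, for some $c,q\in(0,1]$,
$$\mathbb P(\langle u,\theta\rangle\ge c)\ge q\quad\text{for every unit vector }u .$$
Let $\ell=\log(8B/(cq))$. Then Relay is BIC and, up to factors logarithmic in $T$ and $1/\rho$,
$$\mathrm{Reg}(T)=\tilde O\Big(\ell\,d^{3/2}\sqrt{(d+B^2)\,T}+\frac d\rho\sqrt T+\frac{Bd\,\ell}{\rho^2c^2}\Big).$$

For example, let the prior be uniform on a convex body between $r_0\mathbb B$ and $\mathbb B$, as in Sellke (2023). We can take $c=r_0/2$ and $q=(r_0/4)^d$. Hiding also $\log(1/r_0)$, the regret is
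$$\tilde O\big((d^3+d/\rho)\sqrt T+d^2/(\rho r_0)^2\big).$$
The only property of $\mathcal A$ that enters is its inradius $\rho$.

### 5.2 Does Relay Handle Correlated Arms?

Consider $K$ arms with means $\theta_i\in[0,1]$, sorted by decreasing prior mean. The reward of arm $i$ has a law depending only on $\theta_i$, and its noise is 1-sub-Gaussian. Let $c,q\in(0,1]$ and $\ell=\log(2/(cq))$. Here $\tilde O$ hides logarithms in $K$ and $T$.

**Corollary 5.2.**

(a) Let the prior be arbitrary. Suppose that for each $i\ge2$, with probability at least $q$, the posterior mean of arm $i$ exceeds all others by $c$ after $n$ samples of each earlier arm. Then Relay is BIC with regret $\tilde O(\ell K^{3/2}\sqrt T+nK)$.

(b) Let the $\theta_i$ be independent, with $\mathbb P(\theta_i\le\mathbb E\theta_K-2c)\ge q$ for all $i<K$. Then Relay is BIC with regret $\tilde O(\ell K^{5/2}\sqrt T+\ell K/c^2)$.

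Part (a) uses the explorability condition of Mansour et al. (2020), and replaces their power of $1/(cq)$ by $K\log(2/(cq))$. Part (b) uses a quantitative form of the non-dominance condition of Sellke & Slivkins (2023). It is polynomial in $K$ even for priors under which sampling every arm once takes exponential time.

### 5.3 Is the Logarithmic Factor Necessary?

**Theorem 5.3.** Let $q>0$ be below a suitable absolute constant, and let $\log(1/q)\le T\le q^{-1/2}$. There is an instance of Corollary 5.1 with four actions, $d=2$, $\rho=1/5$, $c=1$ and $B=\sqrt2$, on which every $q$-BIC algorithm satisfies
$$\mathrm{Reg}(T)\ge\tfrac1{192}\sqrt{T\log(1/q)} .$$

In particular, the bound applies to every BIC algorithm. Without incentives, four actions admit regret $O(\sqrt T)$.

**Discussion.** For fixed $d,\rho,c$ and $B$, and up to logarithms in $T$, the worst-case price of incentives lies between $\sqrt{\log(1/q)}$ and $\log(1/q)$. We do not close this gap, and we have not optimized the powers of $d$ and $K$. When a short warm start exists and makes Thompson sampling BIC, the earlier bounds have a smaller coefficient of $\sqrt T$. Finally, our guarantees are statistical. Problem (1) is a linear program over policies on histories, and we do not claim that it can be solved efficiently.

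## 6 Conclusions

We introduced Relay, which applies safe set expansion to incentive constraints. The exponential barriers in incentivized exploration arise from insisting that every direction be explored. Low regret only requires information that improves the recommendations, and that improvement is enough to pay for acquiring it. An exponentially unlikely seed therefore suffices for regret of order $\sqrt T$ with a polynomial coefficient.

## A Proofs

Write $p_j=\mathbb P(G_j)$, so that $p_{j-1}\le p_j\le2p_{j-1}$. Let $\mathbb P_j$ and $\mathbb E_j$ denote conditioning on $G_j$. Since $W$ is independent of $\theta$, this conditioning preserves the prior and simply defines another algorithm. Hence Assumption 4.1 holds under each $\mathbb P_j$. Define
$$v_{j,t}=\mathbb E_j\max_a\hat r_t(a),\qquad u_{j,t}=\mathbb E_j\,\sigma_t(A_t)^2,\qquad L_t=\mathbb E\big[\max_a\hat r_t(a)-\hat r_t(A_t)\big].$$
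By Jensen's inequality, $v_{j,t}$ is nondecreasing in $t$ and at most $v^*$. Also $v^*-v_{j,t}\le2B$ and $\sum_tu_{j,t}\le\gamma$.

**Lemma A.1 (Compactness).** Fix the law of $H_t$, and identify each policy with the law of $(H_t,A_t)$. The policies form a convex, compact, metrizable set. On this set, $\mathbb E f(H_t,A_t)$ is continuous whenever $f$ is measurable in the history, continuous in the action, and $\mathbb E\sup_a|f(H_t,a)|<\infty$. In particular, the maximum in (1) is attained.

*Proof.* Give the histories a Polish topology. Laws with a fixed first marginal and second coordinate in the compact set $\mathcal A$ form a tight, weakly closed, convex set. The map $h\mapsto f(h,\cdot)\in C(\mathcal A)$ is an $L^1$ limit of bounded continuous maps. The approximation error is uniform over policies because the first marginal is fixed, which gives continuity. Safe sets are therefore closed, and they contain the greedy policy. ∎

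**Lemma A.2 (Probability matching).** Let $X$ and $X'$ be random actions with the same conditional law given $H_t$ under $\mathbb P_j$. They may depend on $\theta$. Then
$$\mathbb E_j[r(X)-r(X')]\le2\beta\sqrt{\mathbb E_j\,\sigma_t(X')^2}.$$

*Proof.* We have $\mathbb E_j\mu_t(X)=\mathbb E_j\mu_t(X')$, so the left side is at most $\mathbb E_j[Z_t\sigma_t(X)+Z_t\sigma_t(X')]$. Apply Cauchy–Schwarz, noting that $\sigma_t(X)$ and $\sigma_t(X')$ have the same law. ∎

**Lemma A.3 (Expansion).** Fix $t$ and $j\ge1$. Let $E=G_{j-1}\cup G_j$ and $D=v_{j-1,t}-v_{j,t}$, and define
$$S(\pi)=\mathbb E\Big[\kappa\,\mathbf 1_{G_j}\,\sigma_t(A_t)^2-\mathbf 1_E\big(\max_a\hat r_t(a)-\hat r_t(A_t)\big)\Big].$$
Then $S(\pi_{j,t})\ge0$. If $D>12\beta^2/\kappa$, then $S(\pi_{j,t})\ge p_{j-1}D/4$.

*Proof.* We drop the index $t$. The function $S$ differs from the objective in (1) by a constant, and it is nonnegative at the greedy policy. This proves the first claim. For the second, assume for now that $\mathcal A$ is finite.

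*Step 1: Duality.* The safe set is given by the constraints
$$C_{ab}(\pi)=\mathbb E\big[\mathbf 1_E\mathbf 1\{A=a\}(\hat r(a)-\hat r(b))\big]\ge0,\qquad a\neq b.$$
By Lemma A.1 and the minimax theorem,
$$\max_{\pi\in\mathcal S(E)}S(\pi)=\inf_{\Lambda\ge0}\ \max_\pi\Big[S(\pi)+\sum_{a\ne b}\Lambda_{ab}C_{ab}(\pi)\Big].$$
Fix $\Lambda$ and define $(Qf)(a)=\sum_{b\ne a}\Lambda_{ab}(f(b)-f(a))$. This is the generator of a Markov chain on $\mathcal A$, so $e^{sQ}$ is a stochastic matrix for all $s\ge0$.

Maximizing separately for each history, the inner maximum equals $p_{j-1}\mathbb E_{j-1}x+p_j\mathbb E_jx'$, where
$$x=\max_a(\hat r-Q\hat r)(a)-\max_a\hat r(a),\qquad x'=\max_a(\hat r-Q\hat r+\kappa\sigma^2)(a)-\max_a\hat r(a).$$
Both quantities are nonnegative, because $Q\hat r\le0$ at a greedy action. Since $p_j\ge p_{j-1}$, it suffices to derive a contradiction from
$$\mathbb E_{j-1}x\le D/4\qquad\text{and}\qquad\mathbb E_jx'\le D/4.\tag{2}$$

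*Step 2: The chain keeps the actions of level $j-1$ good.* Let $a^\circ$ be the greedy action and let $\Delta=\max_a\hat r(a)-\hat r$, so that $\Delta(a^\circ)=0$. The definition of $x$ gives $Q\Delta\le\Delta+x$ pointwise. Hence
$$\frac{d}{ds}e^{sQ}\Delta=e^{sQ}Q\Delta\le e^{sQ}\Delta+x .$$
By Grönwall's inequality, $(e^{sQ}\Delta)(a^\circ)\le(e^s-1)x\le2x$ for $s\in[0,1]$.

Define row vectors $\xi_0(a\mid\theta)=\mathbb P_{j-1}(a^\circ=a\mid\theta)$ and $\xi_s=\xi_0e^{sQ}$. For $s\in[0,1]$, (2) gives
$$\mathbb E\sum_a\xi_s(a\mid\theta)\,r(a)=\mathbb E_{j-1}(e^{sQ}\hat r)(a^\circ)\ge v_{j-1}-\frac D2=v_j+\frac D2.\tag{3}$$

*Step 3: Imitating these actions on level $j$ is informative.* Under $\mathbb P_j$, draw $X_s\sim\xi_s(\cdot\mid\theta)$, independently of $H$ given $\theta$. The prior is the same on both levels, so $\mathbb E_jr(X_s)$ equals the left side of (3).

Let $\eta_s=\mathbb E_j[\xi_s(\cdot\mid\theta)\mid H]$ be the conditional law of $X_s$. It satisfies $\eta_s=\eta_0e^{sQ}$. Put
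$$U(s)=\mathbb E_j\sum_a\eta_s(a)\hat r(a),\qquad I(s)=\mathbb E_j\sum_a\eta_s(a)\sigma(a)^2,\qquad y(s)=\frac{v_j-U(s)}D+\frac12 .$$
Since $U(s)\le v_j$, we have $y\ge1/2$. The function $U$ is smooth, with $U'(s)=\mathbb E_j\sum_a\eta_s(a)(Q\hat r)(a)$.

Draw $X_s'\sim\eta_s$ independently of $\theta$ given $H$, so that $\mathbb E_jr(X'_s)=U(s)$. Lemma A.2 and (3) give $Dy\le2\beta\sqrt I$. Because $D>12\beta^2/\kappa$, it follows that
$$\kappa I(s)\ge3D\,y(s)^2 .$$

*Step 4: A differential inequality.* The maximum defining $x'$ is at least the corresponding average under $\eta_s$. Therefore
$$\frac D4\ge\mathbb E_jx'\ge U-U'+\kappa I-v_j\ge-D\Big(y-\frac12\Big)+Dy'+3Dy^2 .$$
Rearranging and using $y-\frac14\le y^2$, we obtain $y'\le-2y^2$ on $[0,1]$. Thus $(1/y)'\ge2$, and so $1/y(1)>2$. This contradicts $y\ge1/2$.

*Step 5: Compact action sets.* Take increasing finite sets $\mathcal A_l\subseteq\mathcal A$ with dense union. Keep the law of $H$ fixed, and restrict the current recommendation and the deviations to $\mathcal A_l$. By dominated convergence, the restricted greedy values converge to $v_{j-1}$ and $v_j$. Steps 1–4 therefore apply for all large $l$.

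By Lemma A.1, the resulting policies have a limit point $\pi$ with $S(\pi)\ge p_{j-1}D/4$. It satisfies Definition 4.3 for all $b\in\bigcup_l\mathcal A_l$, and by continuity for all $b\in\mathcal A$. ∎

**Lemma A.4 (Regret of the expansion).** Let $m\ge1$. Run the even rounds as in Algorithm 1, and use arbitrary policies in the odd rounds. Then the even rounds are BIC, and
$$\mathrm{Reg}(T)\le2B+2\sum_{t\text{ even}}(v^*-v_{0,t})+\sum_{t\text{ odd}}L_t+41\,m\,\beta\sqrt{\gamma T}.$$

*Proof.* For either parity, the paired and unpaired levels form a partition, and the policy is safe on each cell. Thus even rounds are BIC.

Fix an even $t$, and let $u'_{j,t}$ be the value of $\mathbb E_j\sigma_t(A_t)^2$ under $\pi_{j,t}$. This policy is used with probability $1/2$, so $u'_{j,t}\le2u_{j,t}$.

By the first claim of Lemma A.3, the loss of $\pi_{j,t}$ against the greedy policy on $G_{j-1}\cup G_j$ is at most $\kappa p_ju'_{j,t}$. Hence $L_t\le\kappa\sum_{j\ge1}p_ju_{j,t}$, and
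$$\sum_{t\text{ even}}L_t\le\kappa\gamma=\tfrac12\beta\sqrt{\gamma T}.$$

Since $S(\pi_{j,t})\le\kappa p_ju'_{j,t}\le4\kappa p_{j-1}u_{j,t}$, the second claim gives
$$(v_{j-1,t}-v_{j,t})_+\le\frac{12\beta^2}\kappa+16\kappa\,u_{j,t}.$$
There are at most $T/2$ even rounds, so for each $j$,
$$\sum_{t\text{ even}}(v_{j-1,t}-v_{j,t})_+\le\frac{6\beta^2T}\kappa+16\kappa\gamma=20\beta\sqrt{\gamma T}.\tag{4}$$

Let $g_t=v^*-\sum_jp_jv_{j,t}$, so that $\mathrm{Reg}(T)=\sum_t(g_t+L_t)$. The sequence $g_t$ is nonincreasing and lies in $[0,2B]$. Therefore $\sum_tg_t\le2B+2\sum_{t\text{ even}}g_t$. Telescoping over the levels gives
$$g_t\le v^*-v_{0,t}+\sum_{j=1}^m(v_{j-1,t}-v_{j,t})_+ .$$
Combining these bounds with (4) proves the lemma. ∎

**Lemma A.5 (The seed is safe).** The odd rounds of Algorithm 1 are BIC. On $G_0$, every round with index $i$ recommends $b_i$.

*Proof.* Since $\phi_l\ge\alpha$, every round with index $l$ recommends $b_l$ whenever $W\le\alpha^l/T$. As $2^{-m}\le\alpha^k/T$, this proves the second claim.

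Now condition on $W=w$ with $w\le\alpha^{i-1}/T$. The first $n(i-1)$ odd rounds then play $b_1,\dots,b_{i-1}$ on a fixed schedule. So $(\theta,\phi_i)$ has the law in Assumption 4.2, whatever the value of $w$. For the event $E=\{W\le\alpha^{i-1}\phi_i/T\}$, integrating over $w$ gives
$$\mathbb E[\mathbf 1_E(r(b_i)-r(b))]=\frac{\alpha^{i-1}}T\,\mathbb E[\phi_i(r(b_i)-r(b))]\ge0 .$$
The policy is therefore safe on $E$, and it is greedy on the complement. ∎

**Proof of Theorem 4.4.** Lemmas A.4 and A.5 show that Relay is BIC. Odd rounds are greedy outside $\{W\le1/T\}$, so $\sum_{t\text{ odd}}L_t\le2B$.

Consider round $t=2h$. If $h<nk$, we use $v^*-v_{0,t}\le2B$. Otherwise, on $G_0$ the odd rounds have played each $b_i$ at least $\lfloor h/k\rfloor\ge h/(2k)$ times. The greedy action is at least as good in expectation as the action $\hat a$ of Assumption 4.2, so $v^*-v_{0,t}\le\sqrt{2k\nu/h}$. Summing over $h\le T/2$,
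$$\sum_{t\text{ even}}(v^*-v_{0,t})\le2B(nk-1)+2\sqrt{k\nu T}.$$
Substituting into Lemma A.4 completes the proof. ∎

**Proof of Theorem 4.5.** Even rounds are BIC, and odd rounds are safe outside $G_0$. No deviation $\psi$ gains on an event where the policy is safe. This is immediate when $\psi$ has finite range, and follows in general by continuity of $r$. The gain on $G_0$ is at most $2B\,2^{-m}\le\varepsilon$.

For odd $t$, apply Lemma A.2 with $X$ an optimal action and $X'=A_t$. This gives $v^*-\mathbb E_0r(A_t)\le2\beta\sqrt{u_{0,t}}$. Consequently $v^*-v_{0,t+1}\le2\beta\sqrt{u_{0,t}}$, and $L_t\le\beta\sqrt{u_{0,t}}$ because $p_0\le1/2$. Since $\sum_t\sqrt{u_{0,t}}\le\sqrt{\gamma T}$, Lemma A.4 bounds the regret by $2B+(41m+5)\beta\sqrt{\gamma T}$. ∎

## B Application Details

We use the following self-normalized bound (Abbasi-Yadkori et al., 2011). Let $z_s$ be predictable vectors and let $e_s$ be conditionally 1-sub-Gaussian noise. With $V_t=I+\sum_{s<t}z_sz_s^\top$ and $M_t=\sum_{s<t}e_sz_s$,
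$$\mathbb E\Big[(\det V_t)^{-1/2}\exp\big(\tfrac12\|M_t\|^2_{V_t^{-1}}\big)\Big]\le1.\tag{5}$$

### B.1 Linear Bandits

**Calibration.** Take $z_s=A_s$. Let $\mu_t$ be the ridge prediction with regularizer 1, and let $\sigma_t(a)=\|a\|_{V_t^{-1}}$. The error bound in Assumption 4.1 holds with $Z_t=\|M_t\|_{V_t^{-1}}+\|\theta\|$.

Since $\log\det V_t\le d\log(1+T)$, (5) and Jensen's inequality allow $\beta^2=2d\log(1+T)+2B^2$. Moreover, $\sum_t\sigma_t(A_t)^2\le2\log\det V_{T+1}$, so we can take $\gamma=2d\log(1+T)$.

**Seed.** Set $\lambda=\rho^2/2$, $n=\lceil2\ell/(\lambda c^2)\rceil$ and $\alpha=e^{-\ell}=cq/(8B)$. Since $cq\le B$, we have $\alpha\le1/8$.

Given $b_1,\dots,b_{i-1}$, let $\Sigma=\sum_{l<i}b_lb_l^\top$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue at least $\lambda$, and let $P$ be the orthogonal projection onto $\mathcal U$. If $\mathcal U=\mathbb R^d$, stop and put $k=i-1$.

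Otherwise, apply least squares to $n$ observations of each earlier action and project onto $\mathcal U$. The estimate is $\tilde\theta=P\theta+\zeta$. Here $\zeta$ is a centered Gaussian, independent of $\theta$, with variance at most $1/(n\lambda)\le c^2/(2\ell)$ in every direction. For a unit vector $u\in\mathcal U$, separating the cases $\langle u,\theta\rangle\ge c$ and $\langle u,\theta\rangle<0$ gives
$$\mathbb E\big[\langle u,\theta\rangle\,\mathbf 1\{\langle u,\tilde\theta\rangle\ge c\}\big]\ge\frac{cq}2-Be^{-\ell}\ge\frac{cq}4 .$$

The set $\{P\,\mathbb E[\theta f(\tilde\theta)]:0\le f\le1\}$ is convex, and it is compact by weak-* compactness of the set of $f$. The last display bounds its support function from below. It therefore contains the ball of radius $cq/4=2\alpha B$ in $\mathcal U$.

Choose $f$ with $P\,\mathbb E[\theta f]=-\frac\alpha{1-\alpha}P\,\mathbb E\theta$, and let $\phi_i=\alpha+(1-\alpha)f(\tilde\theta)$. Then $z=\mathbb E[\theta\phi_i]$ lies in $\mathcal U^\perp$. Let $u=z/\|z\|$, or any unit vector in $\mathcal U^\perp$ if $z=0$. Take $b_i\in\arg\max_{a\in\mathcal A}\langle u,a\rangle$. Then $\langle z,b_i-b\rangle\ge0$ for all $b$, which is part 1 of Assumption 4.2.

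**Length of the seed.** We have $\langle u,b_i\rangle\ge\rho$, and all eigenvalues of $\Sigma$ on $\mathcal U^\perp$ are below $\lambda$. Hence $\|b_i\|^2_{(\Sigma+\lambda I)^{-1}}\ge\rho^2/(2\lambda)=1$. Each step thus at least doubles $\det(I+\Sigma/\lambda)$. After $i$ steps this determinant is at most $(1+i/(d\lambda))^d$, so the construction stops with $k=O(d\log(2/\rho))$.

At that point $\Sigma\succeq\lambda I$. Least squares from $N$ observations of each $b_i$ has mean squared error at most $d/(N\lambda)$. Acting on this estimate loses at most twice the norm of the error, so part 2 holds with $\nu=8d/\rho^2$. Theorem 4.4 now gives Corollary 5.1. ∎

### B.2 Multi-Armed Bandits

**Calibration.** Let $N_t(a)$ count the plays of arm $a$ before round $t$. Set $\sigma_t(a)^2=1/(1+N_t(a))$, and let $\mu_t(a)$ be the total reward of $a$ divided by $1+N_t(a)$.

Apply (5) to each arm, sum over the arms, and use Jensen's inequality. This allows $\beta^2=2+4\log(K\sqrt{1+T})$. Summing harmonic series gives $\gamma=K(1+\log T)$.

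Take $B=1$, $k=K$, $b_i=i$ and $\phi_1=1$. Choosing the empirically best arm gives $\nu=8\log(2K)$.

**Seed for (a).** Let $\alpha=cq$. Set $\phi_i=1$ on the event in the hypothesis, and $\phi_i=\alpha$ elsewhere. For $a\ne i$, we get $\mathbb E[\phi_i(\theta_i-\theta_a)]\ge cq-\alpha=0$.

**Seed for (b).** Let $\bar\theta=\mathbb E\theta_K$, $n=\lceil2\ell/c^2\rceil$ and $\alpha=c(q/2)^K$. Let $E_l$ be the event that the average of $n$ samples of arm $l$ is at most $\bar\theta-c$.

This average deviates from $\theta_l$ by $c$ in a given direction with probability at most $cq/2$. Considering the cases $\theta_l\le\bar\theta-2c$ and $\theta_l>\bar\theta$, we find for $l<K$ that
$$\mathbb P(E_l)\ge q/2,\qquad\mathbb E[(\bar\theta-\theta_l)\mathbf 1_{E_l}]\ge cq-cq/2=cq/2 .$$

Set $\phi_i=1$ on $\bigcap_{l<i}E_l$, and $\phi_i=\alpha$ elsewhere. For $a>i$, independence gives $\mathbb E[\phi_i(\theta_i-\theta_a)]=\mathbb E\phi_i\cdot\mathbb E[\theta_i-\theta_a]\ge0$. For $a<i$, it gives $\mathbb E[\phi_i(\theta_i-\theta_a)]\ge c(q/2)^{i-1}-\alpha\ge0$.

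In both cases, Theorem 4.4 gives Corollary 5.2. ∎

## C Lower Bound

**The instance.** Let $\theta\in\{-1,1\}^2$ have independent coordinates, with $\mathbb P(\theta_1=-1)=3q$ and $\mathbb P(\theta_2=1)=1/3$. The actions are
$$a_1=(\tfrac12,0),\qquad a_2=(\tfrac12,\delta),\qquad a_{3},a_4=(-\tfrac12,\pm\tfrac12),\qquad\text{where }\delta=\sqrt{\frac{\log(1/q)}{256\,T}}\le\frac1{16}.$$
Their convex hull contains $\frac15\mathbb B$. For $q\le1/6$, each of the four values of $\theta$ has probability at least $q$. The condition on the prior thus holds with $c=1$.

Let $\mathbb P_\pm$ be the law of the interaction given $\theta=(1,\pm1)$. These two parameters have prior probabilities $w$ and $2w$, with $w\ge1/6$. Define
$$x_t=\mathbb P_+(A_t=a_2),\qquad y_t=\mathbb P_-(A_t=a_2),\qquad z_t=\mathbb P_+(A_t\in\{a_3,a_4\}).$$
Let $\mathrm{KL}_t$ be the divergence of $\mathbb P_+$ from $\mathbb P_-$ over the first $t$ rounds.

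**Consequences of $q$-BIC.** Replacing $a_3$ and $a_4$ by $a_1$ gains at least $1/2$ when $\theta_1=1$, and loses at most $3/2$ otherwise. Hence $wz_t/2-9q/2\le q$, which gives $z_t\le66q$.

Replacing $a_2$ by $a_1$ gains $-\delta\theta_2$. Hence $\delta\,(w(2y_t-x_t)-3q)\le q$, which gives $2y_t-x_t\le8q/\delta$.

If $x_t\ge16q/\delta$, then $y_t\le3x_t/4$. Data processing and the Bernoulli bound $\mathrm{kl}(x,y)\ge(x-y)^2/(2x)$, valid for $x\ge y$, then give $\mathrm{KL}_{t-1}\ge x_t/32$. So in all cases,
$$x_t\le32\,\mathrm{KL}_{t-1}+16q/\delta.\tag{6}$$

**Growth of information.** By the chain rule and (6),
$$\mathrm{KL}_t=\mathrm{KL}_{t-1}+2\delta^2x_t+\tfrac12z_t\le(1+64\delta^2)\,\mathrm{KL}_{t-1}+35q .$$
Since $T\le q^{-1/2}$, it follows that $\mathrm{KL}_T\le35qTe^{64\delta^2T}\le35q^{1/4}$. Also $q/\delta\le16q^{3/4}$. For small enough $q$, (6) therefore gives $x_t\le1/2$ for all $t\le T$.

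When $\theta=(1,1)$, every action other than $a_2$ has regret at least $\delta$. We conclude that
$$\mathrm{Reg}(T)\ge\frac{w\,\delta T}2\ge\frac1{192}\sqrt{T\log(1/q)},$$
which proves Theorem 5.3. ∎
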